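# Feedback Control via Integrated Sensing and Communication: The Beam Coverage Needed for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an integrated sensing and communication (ISAC) base station can stabilise a remote source whose links work only while it is inside the beam. The source is linear, Gaussian and stabilisable, and has a limited onboard sensor. Each sensing or communication mode has a far-field beam with bounded *coverage*, meaning the integral of its success probability over a two-dimensional cross-section. A success gives a noisy position fix, and a failure gives no data. We assume that the only motion undetectable on board is a diffusive drift of the position, which each beam sees with rank two. We give a variational formula for an exponent $\kappa$. The $q$th moment of the state can be kept bounded if $\kappa>1+q/2$. If $\kappa<1+q/2$, no adaptive choice of modes, beam shapes, packets and controls can do so. The case of equality is left open. The formula shows that sensing until the source is found can have infinite quadratic cost even when finite cost is achievable. It also shows that time sharing between two modes with different viewing directions can succeed where searching with either alone fails.

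## I. Introduction

An ISAC base station can guide a vehicle that cannot locate itself, by measuring the vehicle's position and sending the result back. Soleymani, Assaad and Baras [1] formulated this loop as a linear-quadratic-Gaussian (LQG) problem in which each slot is spent on one of the two operations. Their links succeed with fixed probabilities. Under a condition on the value function, they showed that greater uncertainty at the base station favours sensing.

With directional links, the success probabilities cannot be fixed in advance. The radar target, the receiver and the controlled plant are one object, and the base station aims at it using the estimate that the links are meant to maintain. A failure degrades this estimate and makes another failure more likely. Finite power limits how far the beam can be widened in response. We ask how much beam is needed for the loop to be stabilisable at all, and answer this for sources whose dead-reckoning error is diffusive.

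## II. Related Work

*1) ISAC for Tracking and Control:* The closest work is [1], together with its age-of-information counterpart [2]. Steering a communication beam from radar echoes was studied in [3]. Recent results include a resource threshold for mean-square stability of a drone, where the resource split sets the loss rate [4], and the mean time until a Brownian target is lost [5]. Others give an outer bound on rate versus tracking error for a stable target [6], and directed-information requirements for sensing-limited control [7]. In our problem, stability depends on recovery after the source has left the beam.

*2) Stabilisation and Search:* Data-rate theorems [8], [9], critical loss probabilities [10] and their half-duplex version [11] use channels that are independent of the plant state. Their thresholds come from eigenvalues outside the unit circle, so they place essentially no demand on a drifting source.

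Optimal search for a moving target is classical when effort is divisible and the detection law is exponential [12], [13]. We borrow three further ideas. The logarithmic time change from Brownian motion to an Ornstein–Uhlenbeck process was used for survival exponents by Breiman [14]. The logarithmic functional in Lemma 2 and the eigenvalue duality in Lemma 3 follow Donsker and Varadhan [15]. The flat-topped eigenfunction in Corollary 1 has the form found by Harrell [16] and Egnell [17] for maximising an eigenvalue over potentials of given mass.

### A. Contributions and Outline

Under the drift assumption stated in Section III, Theorem 1 gives the stabilisability threshold for every moment, apart from the boundary case. It covers any drift dimension $d\ge2$ and any finite set of modes and viewing directions. Its converse allows nonlinear control and arbitrary adaptive beam shapes within the coverage budget. The main difficulty is that a sharp beam can detect with certainty, so the exponential detection law of search theory does not apply. Lemma 1 shows that such beams cannot improve the exponent. Proposition 2 shows that if the area of uncertainty grows fast enough, contact is eventually lost for good.

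Section III states the problem. Section IV contains the results and proofs. Section V evaluates an example, and Section VI concludes.

## III. Problem Statement

### A. System Model

The source and its onboard sensor obey
$$x_{k+1}=Ax_k+Ba_k+w_k,\qquad o_k=C_ox_k+v^o_k,$$
where $x_k\in\mathbb R^n$. Its position is $Cx_k\in\mathbb R^p$. The choice $C_o=0$ gives the source of [1].

In slot $k$ the base station selects a mode $u_k$ from a finite set $\mathcal U$. At least one mode is a communication mode, and the remaining modes may be of either kind. In [1], $\mathcal U=\{0,1\}$, with $0$ for sensing and $1$ for communication.

Mode $u$ has a coverage $m_u\in(0,\infty)$ and a viewing matrix $\Pi_u\in\mathbb R^{2\times p}$, with $\Pi_uC$ of rank two. This matrix maps a position to the cross-section of the beam. Different radio heads give different viewing matrices.

The base station also selects a measurable pattern $\lambda_k:\mathbb R^2\to[0,1]$ with $\int\lambda_k\le m_{u_k}$. Using independent link randomness, the success indicator $\gamma_k$ equals one with probability
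$$\lambda_k(\Pi_{u_k}Cx_k).$$
Our negative results allow all such patterns. Our positive results use only translates of one arbitrary, compactly supported pattern of integral $m_u$ for each mode.

If $\gamma_k=1$, the base station obtains a fix $y_k=Cx_k+v_k$ from the echo or the acknowledgement. A success in a communication mode is called a *delivery*. It also gives the source a packet of real numbers at time $k+1$. If $\gamma_k=0$, the base station learns only that the slot failed.

The state $x_0$ is Gaussian. The noises $w_k,v^o_k,v_k$ are zero-mean white Gaussian with covariances $W,V_o,V\succ0$. All of these are mutually independent.

### B. Decision-Making Problem

The mode, pattern and packet in slot $k$ may depend on all earlier indicators and fixes. The control $a_k$ may depend on $o_{0:k}$, the packets received so far and their arrival times. Shared randomness independent of the noises is allowed. For $\Omega^x,\Omega^a\succ0$ and finite mode costs $\theta_u\ge0$, we ask when
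$$\Upsilon=\limsup_{N\to\infty}\frac1{N+1}\sum_{k=0}^N\mathsf E\big[x_k^T\Omega^xx_k+a_k^T\Omega^aa_k+\theta_{u_k}\big]$$
can be made finite, and we ask the same for other moments.

Define the *drift space* $\mathcal D=\ker(A-I)\cap\ker C_o$, and let $d=\dim\mathcal D$.

**Assumption 1.** The pair $(A,B)$ is stabilisable. The pair induced by $(A,C_o)$ on $\mathbb R^n/\mathcal D$ is detectable. The matrix $C$ is injective on $\mathcal D$, and each $\Pi_uC$ has rank two on $\mathcal D$.

Thus $A$ may be unstable, provided that the source can detect everything except a displacement of its position.

## IV. Main Results

We first identify the drift. For $e\in\mathcal D$, consider the quadratic form
$$\min_{z\in\mathbb R^n}\Big\{\big|W^{-1/2}(e-(A-I)z)\big|^2+\big|V_o^{-1/2}C_oz\big|^2\Big\}.\tag{1}$$
If it vanishes, the class of a minimiser $z$ in $\mathbb R^n/\mathcal D$ is fixed by $A$ and unobservable. Detectability gives $z\in\mathcal D$, and hence $e=0$. We can therefore choose a basis matrix $J\in\mathbb R^{n\times d}$ of $\mathcal D$ such that (1) equals $|\delta|^2$ at $e=J\delta$. Let $z=Z\delta$ be a linear choice of minimiser.

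Call a sequence of Gaussian vectors *bounded* if their means and covariances are bounded.

**Proposition 1.** Under Assumption 1, the source can compute from $o_{0:k-1}$ and $a_{0:k-1}$ an estimate $\hat x_k$ such that
$$x_k-\hat x_k=JX_k+e_k.$$
Here $X_k$ is a Gaussian random walk with increments $\mathcal N(0,I_d)$, and $e_k$ is bounded Gaussian. Neither depends on the controls.

*Proof:* Put $F=(J-(A-I)Z)^TW^{-1}$ and $F_o=(C_oZ)^TV_o^{-1}$. The normal equations of (1) read $F(A-I)=F_oC_o$. The normalisation of $J$ reads $FWF^T+F_oV_oF_o^T=I$. Together they give $FJ=I$.

Let $r_0=0$ and $r_{k+1}=r_k+F_oo_k+FBa_k$. Then $X_k=Fx_k-r_k$ has increments $Fw_k-F_ov_k^o$, whose covariance is $I$. Since $I-JF$ vanishes on $\mathcal D$, a stable observer on $\mathbb R^n/\mathcal D$ estimates $(I-JF)x_k$ with a bounded Gaussian error $e_k$. Adding $Jr_k$ to that estimate gives $\hat x_k$. ∎

With $N_u=\Pi_uCJ$, define the normalised views and coverages
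$$\pi_u=(N_uN_u^T)^{-1/2}N_u,\qquad \bar m_u=\frac{m_u}{\sqrt{\det N_uN_u^T}}.$$
Each $\pi_u$ has orthonormal rows.

**Definition 1 (Recovery Exponent).** Let $\mathcal P$ be the set of probability densities on $\mathbb R^d$ whose square root is Lipschitz with compact support. For $f\in\mathcal P$, let $f_u$ be the density of its image under $\pi_u$, and let
$$I(f)=\tfrac12\int\big|\nabla\sqrt f+\tfrac y2\sqrt f\big|^2=\tfrac12\int|\nabla\sqrt f|^2+\int\Big(\frac{|y|^2}8-\frac d4\Big)f .$$
For nonempty $\mathcal U'\subseteq\mathcal U$, set
$$\kappa(\mathcal U')=\inf_{f\in\mathcal P}\Big\{I(f)+\max_{u\in\mathcal U'}\bar m_u\|f_u\|_\infty\Big\},\qquad\kappa=\kappa(\mathcal U).\tag{2}$$

**Theorem 1.** Suppose that Assumption 1 holds, and let $q>0$.

(i) If $\kappa>1+q/2$, there are policies with $\sup_k\mathsf E[|x_k|^q+|a_k|^q]<\infty$.

(ii) If $\kappa<1+q/2$, then $N^{-1}\sum_{k\le N}\mathsf E|x_k|^q\to\infty$ under all policies. More generally, this holds whenever only modes in $\mathcal U'$ are used after each delivery up to the next success, and $\kappa(\mathcal U')<1+q/2$.

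In particular, $\Upsilon$ can be made finite if $\kappa>2$, and cannot if $\kappa<2$.

To interpret (2), think of $f$ as the distribution of the drift during a long outage, divided by the square root of its duration. The term $I(f)$ measures how unlikely that distribution is. The other term is the best detection rate against it. Since $I\ge0$, multiplying all coverages by $\theta\ge1$ multiplies $\kappa$ by at most $\theta$.

**Corollary 1.** Under Assumption 1, suppose that the $\pi_u$, $u\in\mathcal U'$, share one kernel. Then $\kappa(\mathcal U')-2$ has the sign of $\max_{u\in\mathcal U'}\bar m_u-m^\star$, where
$$m^\star=\tfrac\pi2\big(29+6\sqrt6\big)\approx68.64 .$$

**Corollary 2.** Under Assumption 1, let $\mathcal U=\{0,1\}$.

(a) If $\bar m_0<m^\star<\bar m_1$, finite cost is achievable. However, every policy that senses after each delivery until the next echo has infinite cost.

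(b) If $\ker\pi_0\ne\ker\pi_1$, there is $m^\circ<m^\star$ with the following property. For $\bar m_0,\bar m_1\in(m^\circ,m^\star)$, finite cost is achievable, but not by using one fixed mode after each delivery until the next success.

The rule excluded by (a) is optimal in the model of [1]. There, a delivery makes the two covariances equal, and failures keep them equal. Communication then has no benefit and costs at least as much as sensing. With directional links, a packet carrying no news still helps to find the source.

**Proposition 2.** Assumption 1 is not needed here. Let $P_t=\mathsf{cov}[x_t\mid x_0,o_{0:t-1}]$ for the uncontrolled source. If
$$\sum_{t\ge1}\max_u\det(\Pi_uCP_tC^T\Pi_u^T)^{-1/2}<\infty,$$
then under all policies only finitely many slots succeed, almost surely.

The proof of Theorem 1 rests on three lemmas. We write $g_s$ for the density of $\mathcal N(0,sI_d)$, $\mathbb B_R$ for the centred ball of radius $R$, and $|E|$ for Lebesgue measure. The letter $c$ denotes positive constants that may change between occurrences.

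**Definition 2 (Search).** A *search with step $\tau$* is a sequence of nonnegative functions satisfying
$$\rho_{s+\tau}(y)=\int\rho_s(y-\delta)\big(1-\lambda_s(y-\delta,\delta)\big)g_\tau(\delta)\,d\delta,\tag{3}$$
where $0\le\lambda_s\le1$ and
$$\lambda_s(x,\delta)\le\lambda_s^+(x,\delta):=\sum_u\lambda_{s,u}(\pi_ux,\delta),\qquad\sup_\delta\int_{\mathbb R^2}\lambda_{s,u}(z,\delta)\,dz\le\tau\beta_{s,u}\bar m_u,$$
for some $\lambda_{s,u}\ge0$ and probability vectors $(\beta_{s,u})_u$.

Recursion (3) is linear and monotone in $\rho$. Because cross-sections are two-dimensional, dividing time by $N$ and space by $\sqrt N$ turns a search with step $1$ into one with step $1/N$.

The first lemma replaces arbitrary beams by faint ones with no more coverage.

**Lemma 1.** Fix $R>0$, an integer $K\ge2$ and $\varepsilon\in(0,\frac12)$. For all large $N$, the following holds for every search on $[1,2K]$ with step $\tau=1/N$ and $\rho_1\le\mathbf 1_{\mathbb B_R}$. There are $H\in(0,1]$ and continuous functions $\Phi_{s,u}\ge0$ with
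$$\int\Phi_{s,u}\le\tau\beta_{s,u}\bar m_u,\qquad\Phi_s:=\sum_u\Phi_{s,u}\circ\pi_u\le\varepsilon,$$
such that the solution of
$$\tilde\rho_1=g_H*\rho_1,\qquad\tilde\rho_{s+\tau}=(1-\Phi_s)\,(g_\tau*\tilde\rho_s)\tag{4}$$
satisfies $|\{\tilde\rho_s>\rho_s+\varepsilon\}|\le\varepsilon$ for at least half of the grid points $s\in(K,2K]$.

*Proof:* Constants $c$ may depend on $R$, $K$ and the model, but not on $N$ or the search.

*Step 1: An energy bound.* Define
$$\mathcal E(\rho)=\|\rho\|_2^2-\|g_\tau*\rho\|_2^2=(2\pi)^{-d}\int(1-e^{-\tau|\xi|^2})|\hat\rho|^2d\xi .$$
Since $0\le\rho_{s+\tau}\le g_\tau*\rho_s$, telescoping gives
$$\sum_s\mathcal E(\rho_s)\le|\mathbb B_R|.\tag{5}$$
The same inequality gives an envelope $g_h*\rho_s\le\varphi:=ce^{-|x|^2/c}$ for $0\le h\le2$.

For each $u$, use orthonormal coordinates $x=(z,z')$ with $z=\pi_ux$, and define
$$\|G\|_*=\sum_u\int_{\mathbb R^{d-2}}\sup_z|G(z,z')|\,dz'.$$
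For $d=2$ there is no integral. This norm is translation invariant, and
$$\int\lambda_s^+(x,\delta)|G(x)|\,dx\le c\tau\|G\|_*,\qquad\|g_H*G\|_*\le\frac cH\|G\|_1.\tag{6}$$
In particular, each step of (3) removes mass at most $c\tau$.

*Step 2: Choosing a scale.* For $h\le1$, put
$$\omega_h(s)=\|(g_h-g_{2h})*\rho_s\|_*+\sqrt h\,\|\nabla g_h*\rho_s\|_* .$$
Let $G$ be $(g_h-g_{2h})*\rho_s$ or a component of $\sqrt h\nabla g_h*\rho_s$. Then $|G|\le c\varphi$ and $|\hat G|^2\le h|\xi|^2e^{-h|\xi|^2}|\hat\rho_s|^2$.

Write $G^*=\sup_z|G|$. Hölder's inequality gives
$$\Big(\int G^*\Big)^4\le\int(G^*)^2\,\Big(\int(G^*)^{2/3}\Big)^3\le c\int(G^*)^2 .$$
Now apply Fourier inversion in $z$, and Cauchy–Schwarz with weight $h^{-1/2}|\xi_z|(1+h|\xi_z|^2)$. The reciprocal of this weight has integral $\pi^2$ over $\mathbb R^2$, for every $h$. Plancherel's identity in $z'$ and $|\xi_z|\le|\xi|$ then yield
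$$\omega_h(s)^4\le c\int|\xi|^2\,\sqrt h|\xi|\,(1+h|\xi|^2)\,e^{-h|\xi|^2}|\hat\rho_s|^2d\xi .$$
Summed over $h\in\{\tau,2\tau,4\tau,\dots\}$, the multiplier of $|\hat\rho_s|^2$ is at most $c|\xi|^2e^{-\tau|\xi|^2/2}\le c\tau^{-1}(1-e^{-\tau|\xi|^2})$. By (5), the sum over these scales $h\le 1$ satisfies
$$\tau\sum_s\sum_h\omega_h(s)^4\le c .$$

Fix integers $j,M\ge1$. Take the $M(j+1)$ largest of these scales not exceeding $H_0=\min\{1,\varepsilon^3/(16|\mathbb B_R|)\}$. They exist for large $N$. Split them into $M$ groups of consecutive scales. Some group $\{h,2h,\dots,H=2^jh\}$ contributes at most $c/M$ to the last sum. Let $\omega(s)$ be the sum of $\omega_{h'}(s)$ over this group. Hölder's inequality gives
$$\tau\sum_s\omega(s)\le c(j+1)^{3/4}M^{-1/4}.\tag{7}$$
Also, $H\ge2^{-M(j+1)}H_0$.

*Step 3: Comparison with the smoothed density.* Let $\bar\rho_s=g_H*\rho_s$. For $s\ge1+h$,
$$\rho_s\le g_h*\rho_{s-h}=\bar\rho_s+(g_h-g_H)*\rho_{s-h}+(g_H-g_{H+h})*\rho_{s-h}+g_H*(g_h*\rho_{s-h}-\rho_s).$$
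The last three terms have $\|\cdot\|_*$ norms at most $\omega(s-h)$, $ch/H$ and $ch/H$. The second bound uses $\|g_H-g_{H+h}\|_1\le dh/H$ and the envelope. The third uses (6) and the bound on removed mass. Hence $\rho_s\le\bar\rho_s+E_s$, where $E_s\ge0$ and
$$\|E_s\|_*\le\omega(s-h)+c2^{-j}.$$
For $s<1+h$ take $E_s=\varphi$, and note that $h\le2^{-j}$.

*Step 4: The faint beams.* Define
$$\Phi_s(y)=\iint g_H(y-x-\delta)\,g_\tau(\delta)\,\lambda^+_s(x,\delta)\,dx\,d\delta .$$
This has the required form and integrals. Moreover, $\Phi_s\le c\tau/H\le\varepsilon$ for large $N$.

Convolve (3) with $g_H$. In the removed term, use
$$\rho_s(x)\le(g_\tau*\bar\rho_s)(y)+E_s(x)+|\bar\rho_s(x)-(g_\tau*\bar\rho_s)(y)| .$$
This gives $\bar\rho_{s+\tau}\ge(1-\Phi_s)(g_\tau*\bar\rho_s)-r_s$ with $r_s\ge0$. To integrate $r_s$, substitute $y=x+\delta+a$, where $a$ has density $g_H$. By (6) and $\|G-G(\cdot+b)\|_*\le|b|\,\|\nabla G\|_*$,
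$$\|r_s\|_1\le c\tau\big(\|E_s\|_*+\sqrt H\|\nabla\bar\rho_s\|_*\big)\le c\tau\big(\|E_s\|_*+\omega(s)\big).$$
Each step of (4) is a positive $L^1$ contraction. Therefore, by (7),
$$\|(\tilde\rho_s-\bar\rho_s)^+\|_1\le\sum_{s'}\|r_{s'}\|_1\le c\big(2^{-j}+(j+1)^{3/4}M^{-1/4}\big).$$
Choose $j$, and then $M$, so that this is at most $\varepsilon^2/4$.

Finally, $\|\bar\rho_s-\rho_s\|_2^2\le(H/\tau)\mathcal E(\rho_s)$ by Plancherel's identity. By (5), this is at most $2|\mathbb B_R|H\le\varepsilon^3/8$ for at least half of the grid points in $(K,2K]$. Markov's inequality at level $\varepsilon/2$, applied to both bounds, finishes the proof. ∎

**Lemma 2.** Let $q>0$ and $\kappa<1+q/2$, and let $\rho_0$ be a positive continuous density. Uniformly over searches with step $1$ started from $\rho_0$,
$$\sum_{t=0}^T\inf_y\int|x-y|^q\rho_t(x)\,dx\to\infty\qquad(T\to\infty).$$

*Proof:* Choose $\kappa<\kappa_1<\kappa_2<1+q/2$ and $f=\psi^2\in\mathcal P$, with $\psi\ge0$, such that $I(f)+M_f<\kappa_1$. Here $M_f=\max_u\bar m_u\|f_u\|_\infty$. Let $\mathbb B_R$ contain the support of $f$, and put
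$$\alpha=\frac12\Big(1-\frac{d/2+\kappa_1}{d/2+\kappa_2}\Big),\qquad b=\frac\alpha{2\|f\|_\infty}\le|\mathbb B_R| .$$
First consider a search with step $1/N$ and $\rho_1=\mathbf 1_E$, where $E\subseteq\mathbb B_R$ and $|E|\ge b$. Apply Lemma 1, with $K$ and $\varepsilon$ to be chosen. Then $0<\tilde\rho_s\le1$. Define
$$\Lambda_s=\int f(y)\log\tilde\rho_s(\sqrt s\,y)\,dy .$$

*Step 1: The interval $[1,2]$.* Let $Y_1$ have density $\tilde\rho_1/|E|$, and independently let $Y_2/\sqrt2$ have density $f$. Join them by a Brownian bridge $Y_s$. Write (4) as an average over bridges. Jensen's inequality and $\log(1-\Phi_s)\ge-2\Phi_s$ give
$$\Lambda_2\ge\log|E|+\mathsf E\log g_1(Y_2-Y_1)-2\sum_{1\le s<2}\mathsf E\,\Phi_s(Y_{s+\tau}).$$
The densities of $\pi_uY_1$ and $\pi_uY_2$ are at most $(2R)^{d-2}/b$ and $\|f_u\|_\infty$, respectively. Each $Y_s$ is a convex combination of $Y_1$ and $Y_2$ plus an independent vector. One coefficient is at least $1/2$, so $\pi_uY_s$ has a uniformly bounded density. The second moments of $Y_1$ and $Y_2$ are also bounded. Thus $\Lambda_2\ge-c_0$, where $c_0$ is independent of $K$, $\varepsilon$, $N$, $E$ and the search.

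*Step 2: The interval $[2,2K]$.* Along the heat flow between grid points, $l(y)=\log\tilde\rho_s(\sqrt s\,y)$ satisfies
$$s\,\partial_sl=\tfrac12\big(y\cdot\nabla l+\Delta l+|\nabla l|^2\big).$$
Integrating by parts and completing the square,
$$s\,\partial_s\Lambda_s=\int\Big[\tfrac12|\psi\nabla l|^2-\psi\nabla l\cdot\big(\nabla\psi-\tfrac y2\psi\big)\Big]\ge-\tfrac12\int\big|\nabla\psi-\tfrac y2\psi\big|^2=-I(f)-\tfrac d2 .$$
Multiplication by $1-\Phi_s$ lowers $\Lambda$ by at most
$$(1+\varepsilon)\int f(y)\Phi_s(\sqrt{s+\tau}\,y)\,dy\le(1+\varepsilon)M_f\frac\tau{s+\tau}\le(1+\varepsilon)M_f\log\frac{s+\tau}s .$$
For small $\varepsilon$, it follows that $-\Lambda_s\le c_0+(d/2+\kappa_1)\log K$ on $[2,2K]$.

Put $a=K^{-d/2-\kappa_2}$. Apply Markov's inequality to $-\log\tilde\rho_s\ge0$. For $K$ large, the set $\{y:\tilde\rho_s(\sqrt s\,y)\ge2a\}$ has $f$-probability at least $\alpha$. Its intersection with $\mathbb B_R$ therefore has measure at least $2b$.

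Fix such a $K$, then a small $\varepsilon\le\min\{a,b\}$, and then $N_0$ so that Lemma 1 holds for $N\ge N_0$. For at least half of the grid points $s\in(K,2K]$, we obtain
$$\rho_s\ge a\ \text{ on a subset of }\mathbb B_{R\sqrt s}\text{ of measure at least }bs^{d/2}.\tag{8}$$

*Step 3: Iteration.* Return to the given search, and label its initial time $t_0=N_0$. At that time $\rho\ge a_0>0$ on $\mathbb B_{R\sqrt{t_0}}$. By scaling, linearity and monotonicity, (8) can be iterated. Given $t_i$, at least $Kt_i/2$ times $t\in(Kt_i,2Kt_i]$ satisfy $\rho_t\ge a_0a^{i+1}$ on a subset of $\mathbb B_{R\sqrt t}$ of measure at least $bt^{d/2}$. Take one of them as $t_{i+1}$.

On a set of that measure, $\int|x-y|^qdx\ge ct^{(d+q)/2}$ for every $y$. These times therefore contribute at least
$$c\,a^i\,t_i^{1+(d+q)/2}\ge cK^{i(1+q/2-\kappa_2)}.$$
This tends to infinity with $i$, and all the times involved are at most $(2K)^{i+1}N_0$. ∎

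**Lemma 3.** For $0<\kappa'<\kappa$, there are $\varepsilon>0$ and continuous functions $\nu_u\ge0$ on $\mathbb R^2$, vanishing at infinity and with $\sum_u\int\nu_u=1$, such that the following holds. Let $\Phi(y)=\sum_u\bar m_u(\nu_u(\pi_uy)-\varepsilon)^+$. Then standard Brownian motion $Y$ from the origin satisfies
$$\mathsf E\exp\Big(-\int_{t_0}^{t_1}\Phi(Y_s/\sqrt s)\frac{ds}s\Big)\le(t_0/t_1)^{\kappa'},\qquad0<t_0<t_1.\tag{9}$$

*Proof:* We use Fan's minimax theorem [18]. It allows a maximum over a compact convex set to be exchanged with an infimum over a convex set, when the function is continuous and affine in the first variable and convex in the second.

The subprobability measures on $\mathcal U\times\mathbb R^2$ are weak-\* compact. The set $\mathcal P$ is convex, $I$ is convex by convexity of Fisher information, and each $f_u$ is continuous with compact support. Hence some subprobability measure $\nu$ satisfies
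$$I(f)+\sum_u\bar m_u\int f_u\,d\nu_u\ge\kappa\qquad\text{for all }f\in\mathcal P .$$
Apply this to the translates $f(\cdot-a)$, and average over a narrow centred Gaussian $a$. This adds $\mathsf E|a|^2/8$ to $I(f)$. It also replaces each $\nu_u$ by a continuous density vanishing at infinity. Scale the total mass up to one, which only helps. For $a$ and $\varepsilon$ small enough, we get $I(f)+\int\Phi f\ge\kappa'$ on $\mathcal P$.

In logarithmic time, $Y_s/\sqrt s$ is a stationary Ornstein–Uhlenbeck process. Its generator $\mathcal L=\frac12(\Delta-y\cdot\nabla)$ is self-adjoint in $L^2(g_1)$, and its Dirichlet form at $\sqrt{f/g_1}$ is $I(f)$. Compactly supported Lipschitz functions are a form core, so $-\mathcal L+\Phi\ge\kappa'$. By the Feynman–Kac formula, the left side of (9) equals $\langle1,e^{(\mathcal L-\Phi)\log(t_1/t_0)}1\rangle$. This proves (9). ∎

*Proof of Theorem 1:* Steps 1 and 2 prove (ii), and Steps 3 and 4 prove (i).

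*Step 1: An outage is a search.* Choose $\theta<1$ with $\kappa(\mathcal U')/\theta<1+q/2$. Let $\mathcal F_j$ contain the policies' random seeds and all states, measurements and link outcomes up to slot $j$.

Given $\mathcal F_j$, let $\tilde x_k$ be the trajectory obtained by forcing every later slot to fail. Its modes and patterns are $\mathcal F_j$-measurable, because failures give no data. Its controls still depend on the onboard measurements. We isolate a part of the noise that those measurements do not see.

Group the noises $(w_k,v^o_{k+1})$, $k\ge j$, into a first block of length one and further blocks of length $\ell$. For a block of length $\ell$, put
$$\Theta_0=0,\qquad\Theta_i=(iJ+Z)/\ell\quad(0<i<\ell),\qquad\Theta_\ell=J .$$
Let $\mathsf M\delta$ be the noise perturbation with components
$$\big((\Theta_{i+1}-A\Theta_i)\delta,\ -C_o\Theta_{i+1}\delta\big),\qquad0\le i<\ell .$$
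It shifts the state by $\Theta_i\delta$ inside the block and by $J\delta$ afterwards. By induction, it changes no onboard measurement and no control.

Let $\Gamma$ be the covariance of the block noise. By (1), $\mathsf M^T\Gamma^{-1}\mathsf M=\ell^{-1}I+O(\ell^{-2})$. Gaussian projection writes the block noise as $\mathsf M\Delta$ plus an independent remainder, where $\mathsf{cov}\,\Delta=(\mathsf M^T\Gamma^{-1}\mathsf M)^{-1}$. Fix $\ell$ so that this covariance is at least $\theta\ell I$. Moving an independent Gaussian summand into the remainder, we may take $\Delta\sim\mathcal N(0,\theta\ell I)$. For the first block, the same projection with $\ell=1$ gives a nondegenerate Gaussian $\Delta_0$.

Condition on all the remainders, and put $S_r=\Delta_0+\dots+\Delta_r$. For $0\le i<\ell$,
$$\tilde x_{j+1+r\ell+i}=JS_r+\Theta_i\Delta_{r+1}+\text{a known vector}.\tag{10}$$

Suppose that slot $j$ is a delivery, so that the continuation uses only $\mathcal U'$. Let $\rho_r$ be the subprobability density of $S_r/\sqrt{\theta\ell}$ on the event that slots $j+1,\dots,j+r\ell$ fail. By (10) and the union bound within each block, $\rho_r$ is a search with step $1$, modes $\mathcal U'$ and coverages $\bar m_u/\theta$. Here $\beta_{r,u}$ is the fraction of the block spent in mode $u$.

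The exponent for these coverages is at most $\kappa(\mathcal U')/\theta$, so Lemma 2 applies. Since $J$ is injective, for every $Q$ there is a deterministic $T$ such that, at every delivery $j$,
$$\sum_{t=1}^T\mathsf E\big[|x_{j+t}|^q\,\mathbf 1\{\gamma_{j+1}=\dots=\gamma_{j+t-1}=0\}\mid\mathcal F_j\big]\ge Q.\tag{11}$$

*Step 2: Divergence of the cost.* Suppose that $N^{-1}\sum_{k\le N}\mathsf E|x_k|^q$ is bounded along a subsequence. Let $D(N)$ be the expected number of deliveries up to slot $N$.

For fixed $k$, the events "slot $j$ is a delivery and slots $j+1,\dots,k-1$ fail" are disjoint for different $j<k$. Hence (11) gives
$$\sum_{k\le N}\mathsf E|x_k|^q\ge Q\,(D(N)-T).$$
Since $Q$ is arbitrary, $D(N)/N\to0$ along the subsequence.

Now take any $j$, and put $k=j+1+r\ell$. If slots $j+1,\dots,k-1$ contain no delivery, then $x_k=\tilde x_k$. By (10), $\Pr(|\tilde x_k|\le R)\le cR^dr^{-d/2}$. Therefore
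$$\frac1N\sum_{k=1}^N\Pr(|x_k|\le R)\le\frac{r\ell\,(1+D(N))}N+cR^dr^{-d/2}.$$
Let $N\to\infty$ along the subsequence, and then $r\to\infty$. The left side tends to zero for every $R$. This contradicts the bounded average moment and proves (ii).

*Step 3: The stabilising policies.* Choose $L$ with $A-BL$ Schur stable. The source applies
$$a_k=-L(\hat x_k+J\hat X_k),$$
where $\hat X_k$ is the latest drift estimate it has received, initially zero. By Proposition 1,
$$x_{k+1}=(A-BL)x_k+BL\big(J(X_k-\hat X_k)+e_k\big)+w_k .$$
It therefore suffices to bound $\mathsf E|X_k-\hat X_k|^q$ uniformly in $k$.

The base station knows $\hat X_k$, so it can compute $x^c_{k+1}=(A-BL)x^c_k-BLJ\hat X_k$ from $x_0^c=0$. Since $AJ=J$, the process $\zeta_k=x_k-x_k^c-JX_k$ satisfies
$$\zeta_{k+1}=(A-BL)\zeta_k+BLe_k+w_k-J(X_{k+1}-X_k).$$
Thus $\zeta_k$ is bounded Gaussian and is unaffected by the base station's decisions.

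Applying a left inverse of $CJ$ to $y_k-Cx_k^c$ turns a fix into $X_k+\xi_k$. Also, for any aim point $z\in\mathbb R^2$, a suitable translate of the pattern of mode $u$ succeeds with probability
$$\bar\lambda_u(\pi_uX_k+\xi_{k,u}-z).$$
Here $\bar\lambda_u$ has compact support and integral $\bar m_u$. The errors $\xi_k$ and $\xi_{k,u}$ are linear in $(\zeta_k,v_k)$, so they are bounded Gaussian.

Fix $\kappa'\in(1+q/2,\kappa)$ and take $\nu$ from Lemma 3. The base station works in rounds. A round begins at a time $\sigma$ with the estimate $\check X=X_\sigma+\xi_\sigma$.

- In slot $\sigma+1$, it tries once to deliver $\check X$ in a fixed communication mode $u$. It aims uniformly in the disc of radius $i^{1/3}$ around $\pi_u\check X$, where this is the $i$th attempt since an estimate last reached the source.
- In each slot $\sigma+t$ with $t\ge2$, it draws $(u,z)$ afresh from $\nu$ and aims at $\pi_u\check X+\sqrt t\,z$ in mode $u$. Packets in these slots are blank and are ignored. The first success among these slots starts the next round.

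The initial round has $\sigma=0$ and $\check X=0$, which counts as already received. For this round, set $\xi_0=-X_0$.

*Step 4: The age of the source's estimate.* Let $\tau_k$ be the starting time of the round that produced $\hat X_k$. We bound $\Pr(\tau_{j+T}=j)$ for large $T$, uniformly in $j$. Fix a small $\eta>0$, and put
$$M=\lceil T^{4\eta}\rceil,\qquad t_0=\lceil T^{3\eta}\rceil,\qquad t_1=\lfloor(T-2)/M\rfloor .$$
Interpolate $X$ to a Brownian motion using independent bridges. Let $\mathcal G$ be the event that $|\xi_k|$, all $|\xi_{k,u}|$, and $\sup_{0\le s\le1}|X_{k+s}-X_k|$ are at most $T^\eta$ for $j\le k\le j+T$. Then $\Pr(\mathcal G^c)$ decays faster than any power of $T$.

If $\tau_{j+T}=j$, a round starts at $j$, and one of two things happens within $[j,j+T]$. Either the attempts in the following $M$ rounds all fail, or one of the first $M$ rounds has no search success up to age $t_1$.

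For the first case, condition on the Gaussian variables and assume $\mathcal G$. For $M/2\le i\le M$, the radius $i^{1/3}$ is much larger than $T^\eta$. The disc then contains every aim point with positive success probability, so attempt $i$ succeeds with conditional probability $\bar m_u/(\pi i^{2/3})$. All these attempts fail with probability at most $e^{-cM^{1/3}}$.

For the second case, condition on the Gaussian variables and the earlier slots. Search slot $\sigma+t$ succeeds with probability
$$\frac1t\sum_u\int\bar\lambda_u(a)\,\nu_u\Big(\frac{\pi_u(X_{\sigma+t}-X_\sigma-\xi_\sigma)+\xi_{\sigma+t,u}-a}{\sqrt t}\Big)da.\tag{12}$$
Assume $\mathcal G$, let $t\ge t_0$ and $s\in[t,t+1]$, and put $y=(X_{\sigma+s}-X_\sigma)/\sqrt s$. Suppose that $\pi_uy$ lies in the compact set $\{\nu_u\ge\varepsilon\}$. Then, for $a$ in the support of $\bar\lambda_u$, it is within $cT^{-\eta/2}$ of the argument of $\nu_u$ in (12). By uniform continuity of $\nu_u$, (12) is at least $\Phi(y)/t\ge\Phi(y)/s$ for large $T$.

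Each $\sigma$ is a stopping time for a filtration in which $X$ has independent increments. The strong Markov property and (9) now apply. They show that $\mathcal G$ holds and a given round fails up to age $t_1$ within the window with probability at most $(t_0/t_1)^{\kappa'}$. Altogether,
$$\Pr(\tau_{j+T}=j)\le\Pr(\mathcal G^c)+e^{-cM^{1/3}}+M(t_0/t_1)^{\kappa'}\le cT^{-\kappa'+\eta(4+7\kappa')} .$$

On $\{\tau_k=k-T\}$ we have $X_k-\hat X_k=X_k-X_{k-T}-\xi_{k-T}$. Hölder's inequality and Gaussian moment bounds give
$$\mathsf E|X_k-\hat X_k|^q\le c\sum_{T\ge0}(1+T)^{q/2}\Pr(\tau_k=k-T)^{1-\eta}.$$
Since $\kappa'>1+q/2$, this is bounded uniformly in $k$ for small $\eta$. This proves (i). ∎

*Proof of Corollary 1:* Views with one kernel differ by an orthogonal map of the plane. We may therefore use a single view $\pi_u$ with coverage $m=\max_{u\in\mathcal U'}\bar m_u$.

The function $\psi_0(z)=e^{-z/2}(z^2-4z+2)$ satisfies
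$$z\psi_0''+\psi_0'+\big(\tfrac52-\tfrac z4\big)\psi_0=0 .$$
Its last critical point is $z_0=4+\sqrt6$, beyond which it is positive and decreasing. With $z=|\pi_uy|^2/2$, define
$$\Psi_u(y)=\psi_0(\max\{z,z_0\})\,e^{-(|y|^2-|\pi_uy|^2)/4},\qquad\Phi_u(y)=\big(\tfrac52-\tfrac z4\big)\mathbf 1\{z\le z_0\}.$$
The potential $\Phi_u$ is nonnegative. Its integral over the cross-section is $2\pi(5z_0/2-z_0^2/8)=m^\star$.

The positive $C^1$ function $\Psi_u$ satisfies $\mathcal H_u\Psi_u=2\Psi_u$, where
$$\mathcal H_u=-\tfrac12\Delta+\tfrac18|y|^2-\tfrac d4+\Phi_u .$$
It is therefore the ground state. Hence, for all $f\in\mathcal P$,
$$2\le I(f)+\int\Phi_uf\le I(f)+m^\star\|f_u\|_\infty.$$
Both inequalities are equalities for $f\propto\Psi_u^2$, because its marginal is constant and maximal on $\{z\le z_0\}$. Cutting off $\Psi_u$ at large radii shows that the exponent equals $2$ at $m=m^\star$.

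By (2), the exponent is concave and nondecreasing in $m$. It is also unbounded. Indeed, a bound on $I(f)$ bounds the second moment of $f$, which bounds $\|f_u\|_\infty$ away from zero. So the exponent is strictly increasing in $m$. ∎

*Proof of Corollary 2:* In (a), Corollary 1 gives $\kappa(\{0\})<2<\kappa(\{1\})\le\kappa$, and Theorem 1 applies.

For (b), first take $\bar m_0=\bar m_1=m^\star$. The operator $(\mathcal H_0+\mathcal H_1)/2$ has discrete spectrum, and its lowest eigenvalue is at least $2$. Equality would make its ground state a ground state of both $\mathcal H_0$ and $\mathcal H_1$. This would force $\Phi_0=\Phi_1$ almost everywhere, which is impossible when the kernels differ.

Since $\frac12\int(\Phi_0+\Phi_1)f\le m^\star\max_u\|f_u\|_\infty$, we obtain $\kappa>2$. By the scaling bound after Theorem 1, this persists for slightly smaller coverages. At those coverages each single mode has exponent below $2$, and Theorem 1 gives both claims. ∎

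*Proof of Proposition 2:* Condition on $\mathcal F_j$, and use the continuation $\tilde x$ from Step 1 of the proof of Theorem 1. Draw the indicators that its patterns would produce. The true system has no success after slot $j$ exactly when these indicators all vanish.

Let $(x_t^0,o_t^0)$ be the uncontrolled system started from zero and driven by the same future noises. Then $\tilde x_{j+t}-x_t^0$ is a function of $o^0_{1:t-1}$. Conditioning on these outputs shows that indicator $t$ equals one with probability at most
$$\max_u\frac{m_u}{2\pi}\det(\Pi_uCP_tC^T\Pi_u^T)^{-1/2}.$$
Choose $T$ so that these bounds sum to at most $1/2$ over $t\ge T$.

Now condition on all of $o^0$, and on the states and indicators at times $t\ge T$. For $t<T$, given also the earlier states and indicators, $x_t^0$ is Gaussian with a positive definite covariance depending only on $(t,T)$. Its success probability is at most the Gaussian mass of a central ellipse of area $\max_um_u$. This is at most $1-c$ for some $c\in(0,1)$.

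All indicators therefore vanish with probability at least $c^T/2$. This bound holds after every success, so the number of successes has a geometric tail. ∎

## V. Numerical Examples

The following values come from the formulas above, without simulation. Consider a planar vehicle with a velocity sensor. On each of its two axes,
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad C_o=\begin{bmatrix}0&1\end{bmatrix},$$
with $W=0.3I$ and $V_o=0.1$. Let $\Pi_0=\Pi_1=I_2$. Formula (1) gives a drift variance of $0.4$ per axis and slot, so the critical coverage is $0.4\,m^\star\approx27.46$.

Take disc beams of a common radius. Inside the disc, use the reliabilities of [1], namely $0.8$ for sensing and $0.85$ for communication. The LQG cost is infinite under all policies for radii up to $3.20$, and it can be made finite for radii of $3.21$ or more. At radius $3.25$ we have $(\bar m_0,\bar m_1)\approx(66.4,70.5)$, so Corollary 2(a) applies. If the velocity sensor is removed, the position variance grows like $t^3$, and by Proposition 2 no radius suffices.

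The result also gives a power limit when the gain profile can be shaped freely. Suppose that a profile $G\ge0$ has $\int G\le P$, and that the link succeeds with the Rayleigh probability $e^{-1/G}$. Since $e^{-1/G}\le G/e$, with equality at $G=1$, the largest coverage is $P/e$. The critical normalised power for this vehicle is therefore $0.4\,e\,m^\star\approx74.6$.

## VI. Conclusion

For a source with diffusive drift served by far-field beams of bounded coverage, the exponent (2) decides which moments can be stabilised, apart from the boundary case. It combines the dynamics, the onboard sensor, and the coverage and geometry of all modes. A random search that widens with the square root of the outage duration attains the threshold, and adaptive beam shaping cannot improve on it. The case $\kappa=1+q/2$ remains open. So do the optimal cost above the threshold, sources with undamped oscillations that cannot be detected on board, and coverage that varies with range.
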